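# Derived n-Gram Language Models Need Not Approach the Bayes Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The f-divergence bounds on the mismatch between Bayes and model-based decisions involve the divergence of the whole string, so they say little about long strings. One might expect a per-symbol version to hold for *derived* n-gram models, which are exact marginals of the true language model. We determine how far this expectation fails. We consider finite alphabets, a known memoryless class-conditional model $W$, and the symbol error rate as the string length tends to infinity.

Let $M(W)$ be the largest single-symbol mismatch between two priors that induce the same distribution of observations. Suppose the rows of $W$ are linearly dependent and not all equal. Then one stationary ergodic source can make the mismatch follow any prescribed curve in $[0,M(W)]$, to within $\varepsilon$ at all large orders $n$, while the log-perplexity gap is at most $\varepsilon^n$. If $W$ has positive entries, no stationary source exceeds $M(W)$ as $n\to\infty$. We also give an eight-class example in which the unigram is exactly Bayes optimal, with error at most $\varepsilon$, and every higher order has error at least $1-\varepsilon$.

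**Index Terms:** error mismatch, perplexity, language modeling, Markov approximation, lower bounds.

## 1. Introduction

The relation between perplexity and recognition error has mostly been studied by experiment [1, 2]. Nussbaum-Thom et al. [3] approached it through a tight f-divergence bound on the error mismatch. To isolate the language model, they gave two recognizers the same class-conditional model and derived the lower-order language model from the true one by marginalization. Their simulations stayed away from the bound, and they attributed the gap to this link between the two models.

This raises the question of how much derivation guarantees. Derived models have no estimation error, and their perplexities decrease to that of the source as the order grows. It is natural to expect their error rates to approach the Bayes error as well.

We show that this can fail as soon as the class-conditional distributions are linearly dependent and not all equal, as happens with homophones. A single source can defeat all sufficiently large orders at once, and its error curve can be prescribed order by order. For positive class-conditional probabilities, a matching upper bound shows that the construction is optimal in the limit.

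Section 2 fixes the setting and reviews known bounds. Section 3 states the results, and Section 4 proves them. Section 5 evaluates the limit for several channels, Section 6 gives the eight-class example, and Section 7 concludes.

## 2. Existing Error Bounds

Let $\mathcal C$ and $\mathcal X$ be finite sets of classes and observations. The classes $(C_t)$ have a stationary law $pr$. Given the classes, the observations $X_t$ are drawn independently from $W(\cdot|C_t)$. We call $W$ the channel and the distributions $W(\cdot|c)$ its rows. For a law $\mu$ of classes or class strings, $\mu\otimes W$ is the joint law and $\mu W$ is the output law. Logarithms are natural.

The **derived n-gram** $q_n$ is the stationary Markov chain of order $n-1$ with the same $n$-symbol marginals as $pr$. Its kernel is
$$T(c|y)=pr(C_n=c\mid C_1^{n-1}=y),$$
where the *context* $y$ is a word of length $n-1$ with positive probability. The logarithm of the ratio of per-symbol perplexities is
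$$D_n=H(C_0|C_{-n+1}^{-1})-H(C_0|C_{-\infty}^{-1}).$$
It decreases to zero. On strings of length $N$, the chain rule gives $D_{\rm KL}(pr\|q_n)\le ND_n$.

At position $t$, the model rule chooses a class maximizing $q_n(C_t=c\mid X_1^N)$, with ties broken arbitrarily. The Bayes rule does the same with $pr$. The **mismatch** $\Delta_{n,N}\ge0$ is the difference between their expected fractions of wrong symbols, both measured under $pr$.

For a single decision with mismatch $\Delta$, the bound of [3], proved in full in [4], is
$$D_f(pr\|q)\ge\tfrac12\big(f(1+\Delta)+f(1-\Delta)\big).$$
Yang et al. refined the Kullback–Leibler case under a constraint on the Bayes error [5] and extended it to symbol error rates [6]. The divergence in [6] is still that of the whole string. In our setting these results imply
$$\Delta_{n,N}^2\le 2ND_n, \tag{1}$$
which is void for large $N$ unless $D_n=0$.

The closest positive result is due to Moon and Weissman [7]. For a positive invertible channel, they control the excess loss of randomized *causal* hidden Markov filters by a divergence rate. On the negative side, Veličković et al. [8] show that certain Transformers have inputs with low perplexity and wrong output. Grünwald and Langford [9] show that Bayesian classification can be inconsistent under misspecification. Neither negative result concerns exact marginals of one fixed source.

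## 3. Novel Limits for Derived Models

For a prior $\pi$ on $\mathcal C$ and a rule $d:\mathcal X\to\mathcal C$, define the accuracies
$$A(\pi,d)=\sum_x\pi(d(x))\,W(x|d(x)),\qquad A(\pi)=\max_d A(\pi,d).$$

**Definition 1.** *The hidden mismatch of the channel is*
$$M(W)=\max\big\{A(\pi)-A(\pi,d):\ \pi W=\pi'W,\ A(\pi',d)=A(\pi')\big\},$$
*where the maximum is over priors $\pi,\pi'$ and rules $d$.*

Section 5 shows that $M(W)>0$ exactly when the rows are linearly dependent, and that $M(W)=1$ when two rows coincide.

**Theorem 1.** *Let the rows of $W$ be linearly dependent and not all equal. For each $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. For every sequence $(\delta_n)_{n\ge n_0}$ in $[0,M(W)]$, there is one stationary ergodic source such that, for all $n\ge n_0$,*
$$D_n\le\varepsilon^n\qquad\text{and}\qquad\limsup_{N\to\infty}|\Delta_{n,N}-\delta_n|\le\varepsilon .$$

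**Theorem 2.** *If all entries of $W$ are positive, then every stationary source satisfies*
$$\limsup_{n\to\infty}\ \limsup_{N\to\infty}\Delta_{n,N}\le M(W).$$

Taking $\delta_n=M(W)$ gives the exact worst case.

**Corollary 1.** *Let $W$ have positive entries and rows that are not all equal. With suprema over stationary ergodic sources,*
$$\sup_{pr}\ \liminf_{n}\liminf_{N}\Delta_{n,N}=\sup_{pr}\ \limsup_{n}\limsup_{N}\Delta_{n,N}=M(W).$$
*In particular, derived n-grams approach the Bayes error for every such source if and only if the rows are linearly independent.*

Theorem 1 also limits improvements of (1). For the channels it covers, the factor $N$ cannot be replaced by $K^n$ for any constant $K$. More generally, choosing $\varepsilon<1/K$ small rules out every bound $\Delta_{n,N}\le\psi(K^nD_n)$ with $\psi$ nondecreasing and $\psi(0^+)<M(W)$.

## 4. Proof of the Limits

The source is usually in a plain regime and occasionally enters one of several rare modes. The observations have the same law in every regime, and they carry a parity constraint of unbounded range. An n-gram cannot enforce this constraint in the plain regime. The rare modes record the parity in the classes, so there it can.

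On a long string, the recognizer therefore prefers a rare mode, provided the n-gram seldom leaves it. We tune the durations of the modes so that each order prefers a mode of our choice.

The parity constraint is the even system of Weiss [10]. The principle that a misspecified posterior moves to the best-fitting explanation goes back to Berk [11].

### 4.1. The source

Put $\kappa=\varepsilon/7$. We first remove the dependence of Definition 1 on tie-breaking.

**Lemma 1.** *There are priors $\pi,\pi'$ with $\pi W=\pi'W$ such that, for each $x$, all maximizers of $\pi'(c)W(x|c)$ have the same value of $\pi(c)W(x|c)$. The resulting mismatch $M'$ under $\pi$ satisfies $|M'-M(W)|\le\kappa$.*

*Proof.* Let $(\sigma,\sigma',d)$ attain $M(W)$, and let $U$ be the support of $\sigma'$. For small $s>0$ put
$$\pi\propto\sigma+s\sigma1_{U^c},\qquad\pi'\propto(1+s)\sigma'-s\sigma1_U .$$
The two vectors are nonnegative and have the same output, hence the same normalization.

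If $(\sigma W)(x)=0$, then $(\pi W)(x)=0$. Otherwise, the maximizers for $\pi'$ are those maximizers for $\sigma'$ that have the least $\sigma(c)W(x|c)$. They lie in $U$, where $\pi\propto\sigma$. They include $d(x)$ because the triple is extremal. Thus $M'=A(\pi)-A(\pi,d)$, which tends to $M(W)$ as $s\to0$. ∎

**Invisible bits.** The coefficients of a linear dependence between the rows sum to zero. Their positive and negative parts give priors $\mu_0,\mu_1$ with disjoint supports and $\mu_0W=\mu_1W$. To *write the bit* $i$ means to draw a class from $\mu_i$. The bit can be read from the class but has no effect on the law of the observation. We also fix two classes $b_0,b_1$ with different rows.

**Frames.** Time is divided into frames with slots $0,\dots,L-1$. We need disjoint sets of slots $F_0,F_1,G$ such that $F_1-F_0$ and $G-G$ contain every nonzero residue modulo $L$.

Assign the slots independently, with probability $\kappa/4$ for each set. Every nonzero difference is realized by at least $L/3$ disjoint pairs of slots. The requirement therefore fails with probability at most $2L(1-\kappa^2/16)^{L/3}$, which tends to zero.

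Reserve in addition one signal slot, one parity slot and $\lceil\log_2(2L+3)\rceil$ label slots. The remaining $V$ slots are data slots. By the law of large numbers, we can fix $L$ and the sets so that $V\ge\max\{(1-\kappa)L,1/\kappa\}$. Set
$$n_0=4L,\qquad\theta=\min\Big\{\kappa,\frac{\varepsilon^{4L}}{3\log|\mathcal C|}\Big\}.$$

**Signal.** Let $(S_i)$ be a stationary Markov chain on $\{0,1,2\}$, with one step per frame. From state 1 it moves to 2. From 0 or 2 it moves to 1 with probability $\theta$, and otherwise to 0. Put $Z_i=1\{S_i\neq0\}$. Every run of ones between two zeros of $Z$ has even length.

**Episodes.** A frame is either *plain* or labelled with a *mode*
$$j=(\tau,v)\in\mathcal J=\{0,1\}\times\{0,\dots,V\}.$$
We call $\tau$ the team of the mode.

For each $m\ge n_0-1$, fix $\phi,\phi'\in G$ and $\ell$ with $(\ell-1)L+\phi'-\phi=m+1$. Then $2\le\ell\le m$. An *episode* $(j,m)$ consists of $\ell$ frames labelled $j$. It has one *flag* in slot $\phi$ of its first frame and one in slot $\phi'$ of its last frame. The $m$ positions strictly between the flags form its *interior*.

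After a plain frame, episode $(j,m)$ starts with probability $p_{j,m}$. Otherwise another plain frame follows. Each episode is followed by a plain frame. Call the weights *admissible* if each mode has episodes of unbounded length and
$$\sum_{j,m}m\,p_{j,m}\le\theta .$$
We take the episode process stationary and independent of $S$. A frame is then plain with probability at least $1-\theta$.

**Classes.** Given these processes, the classes of frame $i$ are drawn independently as follows.

| Slots | Content |
|---|---|
| $F_0$, $F_1$ | bit 0 and bit 1, respectively |
| $G$ | bit 1 at a flag, otherwise bit 0 |
| label | a binary code for the mode or for "plain" |
| signal | the class $b_{Z_i}$ |
| parity | bit 0 in a plain frame, otherwise bit $1\{S_i=1\}$ |
| data | $\pi'$ in the first $v$ data slots of mode $(\tau,v)$, and $\pi$ in all other cases |

Write $\pi_{j,\phi}$ for the prior used in data slot $\phi$ of mode $j$.

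A uniformly random shift of the frames defines $pr$. This source is stationary and ergodic, since it is emitted by an irreducible positive recurrent Markov chain.

Any $L$ consecutive classes determine the *phase*, that is, the position of the frame boundaries. Indeed, two different phases would place some position in both $F_0$ and $F_1$.

Let $P_j$ be the source in which every frame has label $j$ and there are no flags. It is an ergodic Markov chain of order at most $2L-1$, because each complete frame reveals $S_i$. Call its kernel $T_j$. In every slot $\phi$ other than the signal slot, the output law $u_\phi$ does not depend on $S$ or on the episodes. Hence
$$pr\,W=P_jW=:\nu\qquad\text{for all modes and all admissible weights.} \tag{2}$$

### 4.2. Leaving a mode

Fix $n\ge n_0$ and put $k=n-1$. A context is *$j$-pure* if it contains a complete frame labelled $j$ and no flag. A window shows such a context exactly when it lies in the interior of a $j$-episode.

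Given the phase and the episode process, the classes in an interior follow $P_j$. So for a $j$-pure context $y$ whose next slot is $\phi$,
$$T(\cdot|y)=(1-\lambda_{j,\phi})\,T_j(\cdot|y)+\lambda_{j,\phi}\,\mu_1 . \tag{3}$$
Here $\lambda_{j,\phi}$ is the conditional probability that the closing flag comes next. It depends on $y$ only through $\phi$, and it vanishes for $\phi\notin G$.

Define the *leak* $\lambda_j=\max_\phi\lambda_{j,\phi}$, over the phases that occur. An interior of length $m\ge k$ contains $m-k+1$ windows. Exactly one is followed by the flag, and at least $\lfloor(m-k+1)/L\rfloor$ have any given phase. Therefore
$$\frac{\sum_{m\ge k}p_{j,m}}{\sum_{m\ge k}m\,p_{j,m}}\ \le\ \lambda_j\ \le\ \frac{\sum_{m\ge k}p_{j,m}}{\sum_{m\ge k}\lfloor(m-k+1)/L\rfloor\,p_{j,m}} . \tag{4}$$

If $\lambda_j<1$, then all phases occur, so every $P_j$-word of length $k$ is a context. By (3), there is a $\beta>0$, independent of $N$, with
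$$q_n(c_1^N)\ge\beta\,(1-\lambda_j)^N\,P_j(c_1^N)\qquad(N\ge k). \tag{5}$$

### 4.3. A small leak captures the recognizer

**Lemma 2.** *Fix $n\ge n_0$, a mode $j$ and $\gamma>0$. Consider a sequence of admissible weights with $\lambda_j\to0$ and $\lambda_i\ge\gamma$ for all $i\ne j$. Along this sequence let $N\to\infty$, and let $R$ be a law of strings $(C',X)$ of length $N$ with*
$$X\sim\nu,\qquad D_{\rm KL}(R\,\|\,q_n\otimes W)=o(N).$$
*Then the law of $(C',X)$ around a uniformly random position converges to $P_j\otimes W$.*

*Proof.* It suffices to identify all subsequential limits. Pass to a subsequence on which the set of contexts is constant, the kernels converge to some $T^\infty$, and the local laws converge to some $\rho$. The law $\rho$ is stationary, and its $X$-marginal is $\nu$.

By the chain rule and Pinsker's inequality, the conditional law of $(C'_t,X_t)$ given the past differs from $T(c|y)W(x|c)$ by $o(1)$ in total variation, on average. Hence, under $\rho$, the process $C'$ is Markov with kernel $T^\infty$, and $X$ is its channel output.

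Almost surely, every $n$-symbol window of $C'$ is possible under one of the sources in the sequence. Such a window can cover any three consecutive frames. So $C'$ consists of well-formed frames, different modes are never adjacent, and every flagged frame has a plain neighbour. The phase is uniform by stationarity.

*(a) The signal has no odd run.* The rows of $b_0$ and $b_1$ are linearly independent. Choose functions $g_0,g_1$ with $\sum_xW(x|b_z)g_{z'}(x)=1\{z=z'\}$. For odd $r$ put
$$\Phi=g_0(X_0)\,g_1(X_L)\cdots g_1(X_{rL})\,g_0(X_{(r+1)L}).$$

Given that position 0 is in a non-signal slot $\phi$, these observations are i.i.d. with law $u_\phi$. This holds under $P_j\otimes W$. It also holds under $\rho$, because every transition of $T$ into slot $\phi$ has output law $u_\phi$, and so does its limit.

Given that position 0 is the signal slot, the mean of $\Phi$ is the probability of the signal pattern $01^r0$. The overall mean of $\Phi$ is the same under both laws, by (2). The pattern is impossible under $P_j$, so it has probability zero under $\rho$.

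*(b) There are no plain frames.* Fix possible plain frames $h_0,h_1$ with signals 0 and 1. Under $pr$, given any past that ends with a plain frame, the next frame is $h_1$ with probability at least some $\alpha>0$ independent of the weights. Each of its $L$ successive conditional probabilities is then at least $\alpha$. This bound passes to $T$ by averaging, and then to $T^\infty$. So under $\rho$, a plain frame is followed with positive probability by any given number of copies of $h_1$.

Take an odd $r\ge n$ and consider the word $h_1^rh_0h_1^rh_0$. Each of its $n$-symbol windows contains at most one zero signal, so it is possible when all frames are plain. Under $pr$, the frames that meet a window are all plain with probability at least $2^{-n}$. Each window therefore has $pr$-probability bounded below independently of the weights, and the corresponding transition of $T^\infty$ is positive.

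A plain frame would thus lead to an odd run with positive probability, contradicting (a).

*(c) Only mode $j$ remains.* Almost surely, $C'$ now has one label $i$ throughout and no flags, so all its contexts are $i$-pure. If $i\ne j$, then by (3) the kernel $T^\infty$ emits a flag with probability at least $\gamma$ once per frame. This case has probability zero.

On $j$-pure contexts, $T^\infty=T_j$. This kernel is irreducible, so its only stationary law is $P_j$. ∎

**Lemma 3.** *For each $n\ge n_0$ and $\gamma>0$ there is an $\eta(n,\gamma)\in(0,1)$ with the following property. If the weights are admissible, $j=(\tau,v)$ has $\lambda_j\le\eta(n,\gamma)$, and $\lambda_i\ge\gamma$ for all $i\neq j$, then*
$$\limsup_N|\Delta_{n,N}-vM'/V|\le5\kappa .$$

*Proof.* Suppose not. Then for some fixed $j$ there are weights with $\lambda_j\to0$ and lengths $N\to\infty$ at which the deviation exceeds $5\kappa$. We may take the lengths so large that $\log(1/\beta)=o(N)$.

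Draw $C'$ from the model posterior $q_n(\cdot|X)$, independently of the true string $C$ given $X$. Let $R$ be the law of $(C',X)$. By (2), data processing and (5),
$$D_{\rm KL}(R\|q_n\otimes W)=D_{\rm KL}(\nu\|q_nW)\le D_{\rm KL}(P_j\|q_n)=o(N).$$
So Lemma 2 applies. Let $t$ be a uniformly random position.

*The phases agree.* Under $P_j\otimes W$, given the phase, the observations in each residue class modulo $L$ form an ergodic process. Only the one in the signal slot fails to be i.i.d., since $g_0,g_1$ recover the law of $Z$ from it. So the phase is almost surely a function of $X$. In any joint local limit, the phase of $C$ and the phase of $C'$ have the same joint law with $X$, so both equal this function. Hence they agree at $t$ with probability tending to one.

*The decisions follow mode $j$.* Suppose that $C'_{t-n+1},\dots,C'_{t+n-1}$ is a $P_j$-word with $t$ in data slot $\phi$. In (3), the transition at $t$ is $\pi_{j,\phi}$. The later transitions do not depend on which class in its support is used. Therefore
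$$q_n(C_t=c\mid C_{\neq t}=C'_{\ne t},\,X)\ \propto\ \pi_{j,\phi}(c)\,W(X_t|c).$$
The conditional expectation of the left side given $(C,X)$ is $q_n(C_t=c|X)$. By Jensen's inequality, on the true data slots this posterior converges in mean to the normalized right side. Except with probability $o(1)$, the decision in such a slot thus maximizes $\pi_{j,\phi}(c)W(X_t|c)$.

*The accuracies.* Let $B$ be the event that $t$ is a data slot of a plain frame of $C$. Its complement has probability at most $\kappa+\theta\le2\kappa$. Given $B$, the slot and $X$, the true class has law proportional to $\pi(c)W(X_t|c)$.

By Lemma 1, the accuracy of the model given $B$ tends to $A(\pi)-vM'/V$. No rule has accuracy above $A(\pi)$ given $B$, and a single-symbol rule attains this value. So the overall Bayes accuracy is within $2\kappa$ of $A(\pi)$. It follows that $|\Delta_{n,N}-vM'/V|\le4\kappa+o(1)$, a contradiction. ∎

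### 4.4. Proof of Theorem 1

We choose one set of weights that satisfies Lemma 3 at every order. The two teams take turns in supplying the preferred mode.

**Parameters.** For each $n$, choose $v_n$ with $|v_nM(W)/V-\delta_n|\le1/V$. Then $|v_nM'/V-\delta_n|\le2\kappa$.

Put $m_{-1}=n_0-2$, $m_0=n_0-1$ and $I_0=\emptyset$. Stage $e\ge1$ serves the context lengths $k$ in
$$I_e=(m_{e-2},m_{e-1}].$$
The preferred mode for $k\in I_e$ is $j(k)=(e\bmod2,\ v_{k+1})$.

Starting with $a_k=1/2$ at the first element of $I_e$, define successively within $I_e$
$$\gamma_k=\frac{a_k}{4m_{e-1}},\qquad\eta_k=\eta(k+1,\gamma_k),\qquad a_{k+1}=\min\Big\{\frac{a_k}2,\frac{\eta_k}{8L}\Big\}.$$
Then choose an integer
$$m_e\ge\max\Big\{2(m_{e-1}+L),\ \max_{k\in I_e}8L/\eta_k\Big\}.$$
The sets $I_e$ partition the integers $k\ge n_0-1$. Finally, choose positive $w_0,w_1,\dots$ with
$$4|\mathcal J|\,w_e\le\theta^{m_e},\qquad w_{e+1}\le w_e/(2m_e).$$

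**Weights.** For each $e\ge0$ and each mode $j$ of team $e\bmod2$, put
$$p_{j,m_e}=\frac{w_e}{m_e},\qquad p_{j,k}=\frac{w_ea_k}{k}\quad\text{for }k\in I_e\text{ with }j\ne j(k).$$
All other weights are zero. No weight is assigned twice.

Stage $e$ uses lengths at most $m_e$ and contributes at most $2w_e$ to $\sum_m m\,p_{j,m}$. The stages from $e$ onwards contribute at most $4w_e$. Applying this to the first $e$ with $m_e\ge r$ gives
$$\sum_j\sum_{m\ge r}m\,p_{j,m}\le\theta^r\qquad(r\ge1). \tag{6}$$
In particular, the weights are admissible.

**Leaks.** Let $k\in I_e$. Stages before $e-1$ use only lengths below $k$, so they do not enter (4). There are three cases.

- A mode $i$ of the other team has $p_{i,m_{e-1}}=w_{e-1}/m_{e-1}$. So $\lambda_i\ge1/(4m_{e-1})\ge\gamma_k$.
- A mode $i\ne j(k)$ of team $e\bmod 2$ has $p_{i,k}=w_ea_k/k$. So $\lambda_i\ge a_k/(4k)\ge\gamma_k$.
- For $j(k)$, the numerator in (4) is at most
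$$w_e\sum_{k'\in I_e,\,k'>k}a_{k'}+\frac{w_e}{m_e}+4w_{e+2}\le w_e\Big(\frac{\eta_k}{4L}+\frac2{m_e}\Big)\le\frac{w_e\eta_k}{2L}.$$
The length $m_e$ alone contributes at least $w_e/(2L)$ to the denominator of the upper bound. So $\lambda_{j(k)}\le\eta_k$.

Lemma 3 now gives $\limsup_N|\Delta_{n,N}-\delta_n|\le7\kappa=\varepsilon$ for every $n\ge n_0$.

**Perplexity.** Suppose a context contains a complete plain frame and a complete frame with signal 0. The episode process restarts after the former, and $S$ restarts after the latter. The labels, flags and signals that follow can be read from the context. So the law of the next class given the entire past depends only on the context. Consequently, $D_n$ is at most $\log|\mathcal C|$ times the probability that one of these two frames is missing.

A context contains at least $r=\lfloor n/L\rfloor-1\ge n/(2L)$ complete frames. If none of them is plain, they belong to one episode with $m\ge r$. By (6), this has probability at most $\theta^r$.

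States 1 and 2 of $S$ each have probability $\theta/(1+\theta)$, and prolonging a run by two frames costs a factor $\theta$. So $r$ consecutive signals all equal 1 with probability at most $2\theta^{r/2}$. Since $n\ge4L$,
$$D_n\le3\,\theta^{r/2}\log|\mathcal C|\le\big(3\theta\log|\mathcal C|\big)^{n/(4L)}\le\varepsilon^n. \tag{7}$$
This proves Theorem 1. ∎

### 4.5. Proof of Theorem 2

We condition on all observations but one, as in discrete universal denoising [12]. Let $\omega>0$ be the least entry of $W$, and define
$$\pi_t=pr(C_t=\cdot\,|X_{\ne t}),\quad\pi'_t=q_n(C_t=\cdot\,|X_{\ne t}),\quad u_t=\pi_tW,\quad u'_t=\pi'_tW.$$
Given $X_{\ne t}$, position $t$ is a single-symbol problem with true prior $\pi_t$. The model uses a rule that is optimal for $\pi'_t$. We show that $u_t$ and $u'_t$ are close on average.

Fix a radius $r$. For $r<t\le N-r$, let $\tilde u_t$ be the true law of $X_t$ given the other observations within distance $r$. By martingale convergence and stationarity, $\mathbb E\|u_t-\tilde u_t\|_1\le\xi_r$, where $\xi_r\to0$ does not depend on $t$ or $N$.

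Let $R$ be the law of $(C',X)$, where $X$ has its true law and $C'\sim q_n(\cdot|X)$. Let $R'$ be the joint law of the same $C'$ and a fresh channel output. The chain rule and data processing give
$$D_{\rm KL}(R\|R')\le D_{\rm KL}(R\|q_n\otimes W)=D_{\rm KL}(pr\,W\|q_nW)\le ND_n .$$

Consider
$$Y_t=\frac{\tilde u_t(X_t)}{W(X_t|C'_t)}\in[0,1/\omega].$$
Its mean under $R'$ is 1. Under $R$, the conditional mean of $1/W(X_t|C'_t)$ given $X$ is $1/u'_t(X_t)$. Hence
$$\mathbb E_RY_t=\mathbb E\sum_x\frac{u_t(x)\tilde u_t(x)}{u'_t(x)}\ge1+\mathbb E\,\chi^2(u_t\|u'_t)-\frac{\xi_r}\omega .$$

The variable $Y_t$ depends on a window of $2r+1$ positions. Given $C'$, the law $R'$ is a product. So the conditional divergences of disjoint windows sum to at most $ND_n$, and those of all windows sum to at most $(2r+1)ND_n$. Pinsker's and Jensen's inequalities give
$$\limsup_N\frac1N\sum_t\mathbb E\,\chi^2(u_t\|u'_t)\le\frac{\xi_r+\sqrt{(2r+1)D_n/2}}{\omega}.$$
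Let $n\to\infty$ and then $r\to\infty$. Since $\|u-u'\|_1^2\le\chi^2(u\|u')$, for each $s>0$ the expected fraction of positions with $\|u_t-u'_t\|_1>s$ tends to zero.

At the other positions, the conditional mismatch is at most the maximum in Definition 1 with its constraint relaxed to $\|\pi W-\pi'W\|_1\le s$. By compactness, this maximum tends to $M(W)$ as $s\to0$. ∎

## 5. Examples of the Limit

**Independent rows.** Here $\pi W=\pi'W$ forces $\pi=\pi'$, so $M(W)=0$.

**Dependent rows.** Take $\pi=\mu_0$ and $\pi'=\mu_1$, named so that $\mu_0$ has the smaller support. A rule optimal for $\mu_1$ is never correct under $\mu_0$. Hence $M(W)\ge A(\mu_0)\ge2/|\mathcal C|$.

**Homophones.** Suppose one row is a convex combination of the others. Taking $\pi$ to be the point mass on that class gives $M(W)=1$. This covers two classes with identical rows. It also covers every channel with three classes and two observations, the sizes used for the single-symbol simulations in [3]. If the rows are not all equal, Theorem 1 then approximates every mismatch curve in $[0,1]$ at large orders.

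**Intermediate values.** For a positive channel, $A(\pi)=1$ requires $\pi$ to be a point mass. So $M(W)=1$ holds only if some row is a convex combination of the others. Four positive rows on three observations that form a convex quadrilateral therefore have $1/2\le M(W)<1$.

## 6. Language Modeling Example

With a few homophones, a frame fits into one symbol and the failure starts at the bigram. It also affects the Viterbi rule, which outputs the most probable string under the model and is the string rule used in [3].

Take $\mathcal X=\{0,1\}$ and eight classes. The two plain classes $(*,z)$, with $z\in\{0,1\}$, emit $z$. The six classes $(j,s)$, with $j\in\{0,1\}$ and $s\in\{0,1,2\}$, emit $1\{s\ne0\}$.

**Theorem 3.** *For this channel and each $\varepsilon\in(0,1/2)$, there is a stationary mixing source with the following properties.*

1. *For every $N$, the derived unigram rule equals the Bayes rule and has symbol error rate at most $\varepsilon$.*
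2. *For every $n\ge2$, we have $D_n\le\varepsilon^n$.*
3. *For every $n\ge2$, the symbol error rate of $q_n$ has lower limit at least $1-\varepsilon$ as $N\to\infty$. This holds for both the symbol-wise rule and the Viterbi rule.*

*Proof.* Put $L=1$, $n_0=2$ and $\theta=\varepsilon^4/40$. Let $\mathcal J=\{0,1\}$, with one mode per team. A plain frame is the class $(*,Z_t)$. Episode $(j,m)$ consists of $m$ classes $(j,S_t)$, all of them interior, and has no flags. For admissible weights the source is a function of an irreducible, aperiodic, positive recurrent chain, so it is mixing.

The observations $X=Z$ are independent of the episodes. So $(*,X_t)$ has posterior probability at least $1-\theta$, given either $X_t$ or the whole string. This proves the first claim.

Equations (3)–(5) hold with $\mu_1$ replaced by a law on the plain classes. Lemma 2 also holds. Different modes are never adjacent because $n\ge2$, and step (a) is immediate from $X=Z$. Step (b) uses $h_z=(*,z)$. In step (c), a plain class takes the place of the flag.

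Consider a sequence of weights as in Lemma 2, with $N\to\infty$ and $\log(1/\beta)=o(N)$. We claim that both rules output label $j$ at an expected fraction $1-o(1)$ of the positions.

For the symbol-wise rule, apply Lemma 2 to a posterior sample, as in Lemma 3. The posterior probability of label $j$ tends to one in mean. Whenever it exceeds $3/4$, one of the three classes with that label is chosen.

For the Viterbi rule, let $C'$ be its output. At most two $P_j$-strings emit a given $x$, because $x$ and $S_1$ determine $S$. By (5),
$$q_n(C')\ge\tfrac12\,\beta(1-\lambda_j)^N\nu(X).$$
The law $R$ of $(C',X)$ therefore satisfies
$$D_{\rm KL}(R\|q_n\otimes W)=\mathbb E\log\frac{\nu(X)}{q_n(C')}=o(N),$$
and Lemma 2 applies again.

The true class is plain with probability at least $1-\theta$, so both error rates are at least $1-\theta-o(1)$. Arguing by contradiction as in Lemma 3 gives thresholds $\eta(n,\gamma)$ that force both lower limits to be at least $1-2\theta$.

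Choose the weights of Section 4.4 with these thresholds and with $j(k)=e\bmod2$. This proves the third claim. For the second, the first inequality in (7) holds with $r=n-1$. It gives $D_n\le3\theta^{n/4}\log8\le\varepsilon^n$ for $n\ge2$. ∎

## 7. Conclusion

Exact marginalization does not make the error rate of an n-gram recognizer converge to the Bayes error, even when its perplexity converges exponentially fast. For positive channels whose rows are not all equal, the worst limiting mismatch is exactly $M(W)$. When the rows are also dependent, one ergodic source approximates any mismatch curve below this value at all large orders.

The results concern unsmoothed models, the forward divergence and long strings. By (1), a constant mismatch with $D_n\le\varepsilon^n$ needs string lengths exponential in $n$. For channels with zero entries and $M(W)<1$, we have not determined whether $M(W)$ is still an upper bound.
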